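# Sufficient decrease in ℓ₀ dictionary learning: Memory of the initialization and inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**—Proximal methods for ℓ₀ dictionary learning are proved to converge by showing that each step lowers the objective in proportion to its squared length. We ask whether their limit forgets the initial dictionary as the training set grows. It does not, and the cause is this same inequality. Let the data have a continuous density, and start with optimal codes near a non-degenerate minimizer of the expected cost. We prove that all alternating methods satisfying the standard descent conditions reach the same dictionary to first order. The final error is an explicit invertible linear function of the initial error, independent of the method and of the sample size. In particular, PALM and the methods of Bao, Ji, Quan and Shen are inconsistent from such starts. The obstruction is sharp: up to sampling error, the best worst-case accuracy of a method with descent constant γ is of order γ.

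**Index Terms**—dictionary learning, sparse coding, proximal methods, consistency

## 1 Introduction

Dictionary learning fits signals $y_1,\dots,y_p\in\mathbb R^n$ by sparse combinations of $m$ atoms. Let $\mathcal D$ be the set of matrices $D=(d_1,\dots,d_m)$ with unit columns. Let $\mathcal C$ be the set of code matrices $C=(c_1,\dots,c_p)\in\mathbb R^{m\times p}$ with entries in $[-M,M]$. The ℓ₀ model minimizes

$$H(D,C)=\sum_{i=1}^p\ell(D,c_i,y_i)+\delta_{\mathcal D}(D)+\delta_{\mathcal C}(C),\qquad \ell(D,c,y)=\tfrac12\|y-Dc\|^2+\lambda\|c\|_0,\tag{1}$$

where $\lambda>0$, and $\delta_{\mathcal X}$ is $0$ on $\mathcal X$ and $+\infty$ elsewhere.

### 1.1 Overview of the problem

Bao, Ji, Quan and Shen [1] observed that the iterates of K-SVD [2] can keep moving. They gave proximal algorithms for (1) whose iterates converge to a critical point. Like those for PAM [3] and PALM [4], their proofs rest on the sufficient decrease and relative error conditions of [5].

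Their experiments also show a mild dependence on the initial dictionary [1, Table 3]. One could attribute this to distant local minima, or to the roughness of an objective built from finitely many samples. In either case, the dependence should disappear when the start is good and the training set is large. We ask whether it does.

### 1.2 Motivations and our contributions

There is a reason for doubt. Suppose that the dictionary is at distance $\epsilon$ from a minimizer $D^*$ of the expected cost. Then a fraction of order $\epsilon$ of the signals have different optimal supports at the two dictionaries. Correcting these supports moves the codes by a mean squared distance of order $\epsilon$. The mean cost, however, can fall only by order $\epsilon^2$. Sufficient decrease cannot pay for the correction.

This count is not a proof. A method may change a support through many short steps, and it might reach $D^*$ with some supports still wrong. We exclude both possibilities and identify the limit. If $\theta^0$ and $\theta^\infty$ denote the initial and final errors of the dictionary, then

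$$\theta^\infty=K\theta^0+o(\|\theta^0\|)+O(p^{-1/2}).\tag{2}$$

The operator $K$ has all its eigenvalues in $(0,1)$. To first order, the whole run achieves only what it would achieve if it never updated a support. Our contributions are as follows.

1. Formula (2) holds for every alternating method that satisfies the descent conditions and starts with optimal codes. A more general formula covers all nearly optimal starts (Theorem 3.5).
2. For the accelerated algorithm of [1] with a redundant dictionary, the neighborhood in which (2) holds does not shrink as the step size approaches its largest admissible value (Theorem 3.9).
3. The best worst-case error of a method with descent constant $\gamma$ is of order $\gamma$, up to $O(p^{-1/2})$. Accuracy $O(p^{-1/2})$ is therefore attainable exactly when $\gamma=O(p^{-1/2})$ (Theorem 3.11). For fixed $\gamma$, it takes $\Theta(\log p)$ restarts with fresh codes (Corollary 3.7).

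## 2 Related Work

The convergence theorems of [1], [3], [4], [5] concern a fixed training set, and do not say which critical point is reached. For a fixed dictionary, Blumensath and Davies [6] described the fixed points of hard thresholding. Beck and Eldar [7] showed how such stationarity conditions weaken as the step shrinks. We use the threshold inequalities of [6] in Theorem 3.9. That a proximal term can pin an evolution is also familiar from minimizing movements [8]. These works do not determine the effect on a learned dictionary.

Local recovery theorems for alternating minimization were proved by Agarwal et al. [9], by Ravishankar, Ma and Needell [10] for unitary dictionaries, and by Ruetz and Schnass [11] for MOD and approximate K-SVD. They treat sparse generative models, and algorithms that recompute every code from the signal and the current dictionary. Our results concern general continuous densities and a class of algorithms defined by the descent conditions. To our knowledge, it was not known that these conditions obstruct consistency.

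Two ideas from statistics enter the analysis. The boundary integral in Proposition 3.3 is the analogue of the one in Pollard's Hessian for $k$-means [12]. The operator $K$ is the analogue of the fraction of missing information, which governs one step of the EM algorithm [13]. Here it governs an infinite run.

## 3 Limits of the Numerical Algorithms

### 3.1 Preliminaries on non-convex analysis

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\partial$ for the limiting subdifferential. A point $z$ is *critical* if $0\in\partial H(z)$. Put $\tau=\sqrt{2\lambda}$ and $Q(D,C)=\frac12\sum_i\|y_i-Dc_i\|^2$.

The two standard conditions on a sequence $z^k=(D^k,C^k)$ are, for some $\rho_1,\rho_2>0$,

- (P1) $H(z^k)-H(z^{k+1})\ge\rho_1\|z^{k+1}-z^k\|^2$;
- (P2) $\operatorname{dist}(0,\partial H(z^{k+1}))\le\rho_2\|z^{k+1}-z^k\|$.

We need only what they imply about the codes.

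**Definition 3.1.** Let $0<\gamma\le1$. A sequence of feasible points is a *γ-descent sequence* if, for all $k$,

$$H(z^k)-H(z^{k+1})\ge\gamma\Big(\|C^{k+1}-C^k\|^2+\operatorname{dist}\big(0,\partial_CH(z^{k+1})\big)^2\Big).\tag{3}$$

A sequence is *alternating* if each step consists of finitely many updates, each of which changes only $D$ or only $C$ and does not increase $H$.

Conditions (P1) and (P2) imply (3) with $\gamma=\min\{1,\rho_1/(1+\rho_2^2)\}$.

### 3.2 Problem formulation

Fix $n\ge2$, $m\ge1$ and $D^*\in\mathcal D$. We parametrize nearby dictionaries by matrices $\theta$ with columns $\theta_j\perp d_j^*$. The $j$-th atom of $D(\theta)$ is $(d_j^*+\theta_j)/\|d_j^*+\theta_j\|$.

Let $\mathbb E$ denote expectation over a random signal, and let $\mathbb E_p$ denote the average over $i=1,\dots,p$. Define

$$f(\theta,y)=\min_c\ell(D(\theta),c,y),\qquad F(\theta)=\mathbb Ef(\theta,y),\qquad F_p(\theta)=\mathbb E_pf(\theta,y_i).$$

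**Assumption 3.2.**

1. The signals are independent, with a common continuous density $q(y)=O((1+\|y\|)^{-n-5})$.
2. Any $\min(m,n)$ atoms of $D^*$ are linearly independent, and $q(\tau d_j^*)>0$ for every $j$.
3. $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$.

For $S\subseteq\{1,\dots,m\}$, let $\Pi_S(\theta)$ be the orthogonal projection onto the span of the atoms in $S$. Put

$$r_S=(I-\Pi_S(\theta))y,\qquad h_S(\theta,y)=\tfrac12\|r_S\|^2+\lambda\min(|S|,n),\qquad g_S(y)=\nabla h_S(0,y).$$

Derivatives of $h_S$ are taken in $\theta$ unless marked otherwise. All sets with $|S|\ge n$ give the same function near $\theta=0$. We identify these sets with one another and call the resulting classes *patterns*. Then $f=\min_Sh_S$.

Let $S(\theta,y)$ be the first optimal pattern in some fixed order, and put $S^*(y)=S(0,y)$. At $\theta=0$, let $\Gamma_{ST}$ be the hypersurface of signals for which $S$ and $T$ are the only optimal patterns and $r_S\ne r_T$. Define symmetric operators $A$ and $B$ by

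$$A=\mathbb E\,\nabla^2h_{S^*(y)}(0,y),\qquad \langle v,Bv\rangle=\sum_{\{S,T\}}\int_{\Gamma_{ST}}\frac{\langle g_S-g_T,v\rangle^2}{\|r_S-r_T\|}\,q\,d\mathcal H^{n-1}.\tag{4}$$

Thus $A$ is the curvature of the expected cost when the supports are held fixed.

**Proposition 3.3.** *Under parts 1 and 2 of Assumption 3.2, $F$ is $C^1$ near $0$, its gradient is differentiable at $0$, and*

$$\nabla^2F(0)=A-B,\qquad B\succ0.$$

*Under part 3 as well, all eigenvalues of $K:=A^{-1}B$ lie in $(0,1)$.*

*Proof:* see Appendix A. □

Choose $R,\alpha>0$ and $\sigma\in(0,1]$ such that the following hold for $\|\theta\|\le R$. Every non-empty column submatrix $D_S(\theta)$ has $\min(|S|,n)$ singular values that are at least $\sigma$, and

$$F(\theta)-F(0)\ge\alpha\|\theta\|^2,\qquad\|\nabla F(\theta)\|\ge\alpha\|\theta\|.\tag{5}$$

Let $\mathcal N=\{D(\theta):\|\theta\|\le R\}$. As in [1], the box is taken large: $2\max_i\|y_i\|/\sigma\le M\le\infty$.

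**Convention.** Fix $\beta\in(0,1)$. Appendix B defines *typical* training sets, which have probability at least $1-\beta$ for every $p$. The results below assume Assumption 3.2 and hold for every typical training set, simultaneously for all starts and all sequences. Constants, including those in $\lesssim$, $O$ and $o$, depend only on $q,\lambda,D^*,\beta$ unless stated otherwise.

### 3.3 The limit of a descent sequence

**Definition 3.4.** A point $(D,C)$ is *ε-accurate* if $D\in\mathcal N$ and $H(D,C)/p\le F_p(0)+\epsilon^2$. It is a *warm start* if $D\in\mathcal N$ and each $c_i$ minimizes $\ell(D,\cdot,y_i)$.

By (10) below, a warm start at $D(\theta^0)$ is $\epsilon$-accurate with $\epsilon$ a constant multiple of $\|\theta^0\|+p^{-1/2}$. The same estimate puts every minimizer of $F_p$ over $\|\theta\|\le R$ within $O(p^{-1/2})$ of $0$. Any larger error is therefore due to the algorithm.

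**Theorem 3.5 (Memory of the initialization).** *There is $\epsilon_0>0$ with the following property. Let $p^{-1/2}\le\epsilon\le\epsilon_0$, and let $z^0$ be an ε-accurate point whose codes have supports $S_1,\dots,S_p$. Let $\{z^k\}$ be a γ-descent sequence from $z^0$ that is alternating, or whose dictionaries stay in $\mathcal N$. Then every critical cluster point has dictionary $D(\theta^\infty)\in\mathcal N$, and*

$$\big\|\theta^\infty+A^{-1}\mathbb E_p\,g_{S_i}(y_i)\big\|\le o(\epsilon)+O\big(\epsilon\,(\epsilon/\gamma)^{1/3}+p^{-1/2}\big).\tag{6}$$

*If $z^0$ is a warm start at $D(\theta^0)$, the same bound holds for $\|\theta^\infty-K\theta^0\|$.*

*Proof:* see Appendix B. □

Call an algorithm a *γ-method* if, from every warm start near $D^*$, it generates an alternating γ-descent sequence that converges to a critical point.

**Corollary 3.6 (Inconsistency).** *For each $\eta\in(0,1)$ there is $\delta>0$ such that every γ-method, from every warm start with $\|\theta^0\|+p^{-1/2}\le\delta\gamma$, satisfies*

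$$\|\theta^\infty-K\theta^0\|\le\eta\|\theta^0\|+O(p^{-1/2}).\tag{7}$$

*In particular, for fixed $\gamma$ and any fixed, sufficiently small $\theta^0\ne0$, the final error stays bounded away from zero as $p\to\infty$.*

*Proof:* Apply Theorem 3.5 with $\epsilon$ a constant multiple of $\|\theta^0\|+p^{-1/2}$. For the last claim, take $\eta$ smaller than the least singular value of $K$. □

A *restart* replaces the codes at the limit by optimal codes and runs the method again.

**Corollary 3.7.** *For fixed $\gamma$ and fixed, sufficiently small $\theta^0\ne0$, a γ-method needs $\Theta(\log p)$ restarts to reach error $O(p^{-1/2})$.*

*Proof:* The operator $K$ is self-adjoint for the norm $\|v\|_A=\langle v,Av\rangle^{1/2}$. Choose $0<\kappa_-<\kappa_+<1$ with the spectrum of $K$ strictly between them. For small $\eta$, (7) gives

$$\kappa_-\|\theta^0\|_A-O(p^{-1/2})\le\|\theta^\infty\|_A\le\kappa_+\|\theta^0\|_A+O(p^{-1/2}).$$

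For large $p$, the upper bound keeps all restarts within the range of (7). After $j$ runs, the error lies between $\kappa_-^j\|\theta^0\|_A-O(p^{-1/2})$ and $\kappa_+^j\|\theta^0\|_A+O(p^{-1/2})$. □

### 3.4 Applications of Theorem 3.5 in sparse coding

#### 3.4.1 Hybrid proximal alternating schemes

Fix $0<a\le b$, and consider iterations with two phases.

- *Code phase.* The rows of $C$ are split into blocks $J$, each updated once, in turn. An update minimizes $H$ plus $\mu/2$ times the squared change of the block, with $\mu\in[a,b]$. Alternatively, it does so with $Q$ linearized and $\mu\in[\|D_J\|_2^2+a,b]$.
- *Dictionary phase.* The atoms receive finitely many updates that do not increase $H$. Each row of $C$ may also be *refitted* once. This means that $Q$ is minimized over that row, within the box and keeping its zero entries.

This description includes PAM, PALM and Algorithms 2 and 3 of [1], applied to (1). The refit is the acceleration step of [1].

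**Proposition 3.8.** *The starting point, followed by the points at the ends of the code phases, is an alternating γ-descent sequence with $\gamma=a/(4+2(m+b)^2)$.*

*Proof:* Let $\Delta'$ be the change of $C$ in a dictionary phase, and $\Delta$ its change in the following code phase. In the first step, $\Delta'=0$. Since $Q$ is 1-strongly convex in each row and refits do not enlarge supports, the first phase lowers $H$ by at least $\frac12\|\Delta'\|^2$. The second lowers it by at least $\frac a2\|\Delta\|^2$.

The optimality conditions of the block updates show that $(E-\operatorname{diag}(\mu))\Delta\in\partial_CH$ at the end of the code phase. Here $E$ is $D^\top D$ with some entries replaced by zero, so $\|E\|_2\le m$. The bracket in (3) is therefore at most $2\|\Delta'\|^2+(2+(m+b)^2)\|\Delta\|^2$. Since $\gamma\le1/4$, (3) follows. □

This constant does not depend on $p$. For finite $M$, the algorithms of [1] converge to critical points [1, Theorems 3.7 and 3.10, Corollary 3.14], so Corollary 3.6 applies to them.

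Algorithm 2 of [1] uses the weight $\mu=\rho\|D\|_2^2$, subject to a fixed lower bound, and its experiments take $\rho=1+10^{-3}$. The constant in Proposition 3.8 tends to zero as $\rho\downarrow1$. For redundant dictionaries, this does not help.

**Theorem 3.9.** *Suppose that the atoms of $D^*$ are not orthonormal, as is automatic when $m>n$. Let the code phase be a single linearized step with $\|D\|_2^2\le\mu\le b$. There is $\delta>0$ such that, from any warm start with $e:=\|\theta^0\|+p^{-1/2}\le\delta$, no signal with $\|y_i\|\le\delta/e$ ever changes its support. Every critical cluster point satisfies*

$$\|\theta^\infty-K\theta^0\|\le o(e)+O(p^{-1/2}).$$

*Here the constants may also depend on $b$.*

*Proof:* see Appendix C. □

**Remark 3.10 (Other starts).** Formula (6) applies to the tail of any run once it becomes $\epsilon$-accurate. A run from $C^0=0$ need not get that far. With linearized steps and $\mu\ge\mu_0>1$, a signal with $\|y\|<\tau\sqrt{\mu_0}$ keeps the zero code forever, because $|d_j^\top y|/\mu$ stays below the threshold $\tau/\sqrt\mu$. At $D^*$, a set of such signals of positive probability has a strictly better one-atom code.

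#### 3.4.2 Guarded dictionary learning

The following algorithm shows that the scale $\gamma$ in Corollary 3.6 is the right one. It uses exact sparse coding, which takes time linear in $p$ for fixed $n$ and $m$.

**Algorithm 1** Guarded dictionary learning

**Input:** a warm start $z^0$ and $\gamma>0$. For $k=0,1,\dots$:

(a) Put $\nu^k=\|C^k\|_2^2+2$. Let $D^{k+1}$ be a point of $\mathcal D$ nearest to $D^k-\nabla_DQ(z^k)/\nu^k$.

(b) For each $i$, find a minimizer $\hat c_i$ of $\ell(D^{k+1},\cdot,y_i)$. Accept it as $c_i^{k+1}$ if

$$\ell(D^{k+1},c_i^k,y_i)-\ell(D^{k+1},\hat c_i,y_i)\ge\gamma\,(1+\|\hat c_i-c_i^k\|^2).$$

Otherwise, let $c_i^{k+1}$ be the least squares code for $D^{k+1}$ on the support of $c_i^k$.

**Theorem 3.11 (Sharp trade-off).** *There are $R_1,\delta_1>0$ such that the following hold for all large $p$ and all $0<\gamma\le\sigma^2/2$.*

1. *Every γ-method has a warm start with $\|\theta^0\|\le R_1$ for which $\|\theta^\infty\|\ge\delta_1\gamma-O(p^{-1/2})$.*
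2. *Algorithm 1 is a γ-method. From every warm start with $\|\theta^0\|\le R_1$, it gives $\|\theta^\infty\|=O(\gamma+p^{-1/2})$.*

*Proof:* see Appendix D. □

## 4 Examples

### 4.1 Independent coefficients

Let $m=n$, let $D^*$ be orthogonal, and let $y=D^*x$. Suppose that the entries of $x$ are independent copies of a variable $\xi$. Assume that its density $q_1$ is continuous, even and positive, and decays at least exponentially. We may take $D^*=I$, so that $S^*(y)=\{j:|y_j|>\tau\}$ almost surely.

The span of $D_S(\theta)$ is the graph of $X=\theta_{S^cS}(I+\theta_{SS})^{-1}$. Hence

$$\|r_S\|^2=(y_{S^c}-Xy_S)^\top(I+XX^\top)^{-1}(y_{S^c}-Xy_S).$$

Expanding in a direction $v$, which has zero diagonal, gives $\langle g_S,v\rangle=-y_{S^c}^\top v_{S^cS}\,y_S$ and

$$\langle v,\nabla^2h_S(0,y)v\rangle=\|v_{S^cS}\,y_S\|^2-\|v_{S^cS}^\top\,y_{S^c}\|^2+2y_{S^c}^\top v_{S^cS}\,v_{SS}\,y_S.$$

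Averaging over the signs of the coordinates gives $\nabla F(0)=0$ and removes all cross terms. It leaves $A=\operatorname{Cov}(\xi^2,1_{|\xi|>\tau})\,I$.

The surfaces $\Gamma_{ST}$ lie in the hyperplanes $y_j=\pm\tau$, with $T=S\cup\{j\}$. There $\|r_S-r_T\|=\tau$ and

$$\langle g_S-g_T,v\rangle=y_j\Big(\sum_{l\notin T}v_{lj}y_l-\sum_{l\in S}v_{jl}y_l\Big).$$

The contribution of the index $j$ to (4) is therefore

$$2\tau q_1(\tau)\sum_{l\ne j}\big(v_{lj}^2\,\mathbb E[\xi^2;|\xi|\le\tau]+v_{jl}^2\,\mathbb E[\xi^2;|\xi|>\tau]\big).$$

Summing over $j$ gives $B=2\tau q_1(\tau)\,\mathbb E\xi^2\,I$. Thus, in every dimension,

$$K=\kappa I,\qquad\kappa=\frac{2\tau q_1(\tau)\,\mathbb E\xi^2}{\operatorname{Cov}(\xi^2,1_{|\xi|>\tau})},$$

and Assumption 3.2 holds exactly when $\kappa<1$.

For the Laplace density $q_1(t)=\frac12e^{-|t|}$, the numerator is $2\tau e^{-\tau}$ and the denominator is $(\tau^2+2\tau)e^{-\tau}$. Hence

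$$\kappa=\frac{2}{2+\sqrt{2\lambda}}.$$

At $\lambda=1/2$, two thirds of a small initial error remain, however many samples and iterations are used.

### 4.2 Redundant dictionaries

Assumption 3.2 can be met for every $n$ and $m$. Take $D^\natural\in\mathcal D$ with any $\min(m,n)$ atoms independent. Form an equal mixture of continuous radial densities on small balls centered at the points $2\tau d_j^\natural$.

For dictionaries near $D^\natural$, the only optimal pattern on the $j$-th ball is $\{j\}$. The expected cost is a constant minus $\frac{2\tau^2}{m}\sum_j\langle d_j,d_j^\natural\rangle^2$, which has a non-degenerate minimum at $D^\natural$.

Now mix in a Gaussian density with small weight. By Appendix A, its expected cost has uniformly bounded gradient and Hessian near $D^\natural$. The mixture therefore has a non-degenerate local minimizer $D^*$ near $D^\natural$, and its density is positive everywhere.

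## 5 Summary and Future Work

Under sufficient decrease, the supports at a nearly optimal point determine the final dictionary to first order. From a warm start, a fixed part of the initial error survives. Convergence of the iterates is compatible with accuracy $O(p^{-1/2})$, but the descent constant must then be $O(p^{-1/2})$.

The analysis is local, and its constants are not tracked in $n$ and $m$. It does not determine the limit of runs that never come close to the locally optimal value. It would also be of interest to know whether a non-monotone method can remove the memory without exact sparse coding.

## Appendix A: Proof of Proposition 3.3

Put $w=1+\|y\|$, and let $c_S$ be $D_S^+y$ padded with zeros. For $\|\theta\|\le R$,

$$\nabla_yh_S=r_S,\qquad\nabla h_S=-D'(\theta)^\top(r_Sc_S^\top),\qquad\|c_S\|\le\|y\|/\sigma,\tag{8}$$

where $D'(\theta)$ is the derivative of the parametrization. The projections $\Pi_S$ are smooth in $\theta$, so the derivatives of $h_S$ of orders one to three are $O(\|y\|^2)$.

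Distinct patterns have distinct projections, by the independence of the atoms. For each $\theta$, ties between patterns therefore have probability zero. By dominated convergence, $F$ is $C^1$ and $\nabla F(\theta)=\mathbb E\nabla h_{S(\theta,y)}(\theta,y)$.

**Lemma A.1.** *For all $S,T$ and $\|\theta\|\le R$, $\ \|\nabla h_S-\nabla h_T\|\lesssim\|y\|\,\|r_S-r_T\|$.*

*Proof:* Put $t=\|r_S-r_T\|$. If $|S\cup T|\le n$, then $\|c_S-c_T\|\le t/\sigma$, and (8) gives the claim. Otherwise, since $D_S^\top r_S=0$ and $D_T^\top r_T=0$,

$$\sigma\|r_S\|\le\|D_{S\cup T}^\top r_S\|\le\|D_T^\top(r_S-r_T)\|\le\sqrt m\,t.$$

The same bound holds for $r_T$, so each gradient is $O(\|y\|t)$. □

For $u>0$, define

$$\psi_{\theta,u}(y)=\sum_{S\ne T}w\,\|r_S-r_T\|\,1\{|h_S-h_T|\le uw^2\},$$

with all terms evaluated at $\theta$. Let $\pi_l:\mathbb R^n\to\mathbb R^{n-1}$ delete the $l$-th coordinate.

**Lemma A.2.** *For $N\ge1$ and any open set $U\subseteq\{w\le N\}$,*

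$$\mathbb E[\psi_{\theta,u};U]\lesssim uN^3\sum_l\operatorname{vol}(\pi_lU),\qquad\mathbb E[\psi_{\theta,u};w\ge N]\lesssim uN^{-3}.$$

*In particular, $\mathbb E\psi_{\theta,u}\lesssim u$.*

*Proof:* The function $\phi=h_S-h_T$ is quadratic in $y$, with gradient $r_S-r_T$. On a line parallel to the $l$-th axis it has at most two monotone pieces. The integral of $|\partial_l\phi|\,1\{|\phi|\le s\}$ along that line is therefore at most $4s$. By Fubini's theorem,

$$\int_{U\cap\{|\phi|\le s\}}\|\nabla_y\phi\|\,dy\le4s\sum_l\operatorname{vol}(\pi_lU).$$

Taking $s=uN^2$ gives the first bound. The same estimate, with the decay of $q$, bounds the contribution of a shell $N\le w<2N$ by $O(uN^3\cdot N^{n-1}\cdot N^{-n-5})$. Summing over dyadic shells gives the second. □

Let $Z$ be the set of signals for which, at $\theta=0$, either three patterns are optimal or two optimal patterns have equal residuals.

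**Lemma A.3.** *The set $Z$ is closed and semi-algebraic, and $\dim Z\le n-2$.*

*Proof:* Only the dimension needs proof. If $S\ne T$, $h_S=h_T$ and $r_S=r_T$, then $\Pi_S$ and $\Pi_T$ have equal rank. Their difference is non-zero, symmetric and traceless, so it has rank at least two. The signal lies in its kernel, which has dimension at most $n-2$.

Suppose that three patterns tie on a piece of smooth hypersurface. The differences of their residuals are normal to it, so the three residuals are collinear at each point. Every residual also lies on the sphere $\{r:\langle r,y-r\rangle=0\}$. Two of the three must therefore coincide, which we have just excluded on a hypersurface. □

Now put $\varrho(\theta,y)=h_{S^*(y)}(\theta,y)-f(\theta,y)$ and $\Lambda=\mathbb E\varrho$. The function $F+\Lambda$ is $C^2$, with Hessian $A$ at $0$. We claim that, for each unit vector $v$,

$$s^{-2}\Lambda(sv)\to\tfrac12\langle v,Bv\rangle\quad\text{as }s\downarrow0.\tag{9}$$

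**Contribution near $Z$ and infinity.** Suppose that $\varrho(sv,y)>0$. Put $S=S^*(y)$, $T=S(sv,y)$ and $\phi=(h_T-h_S)(0,y)\ge0$. Taylor's formula and Lemma A.1 give

$$\varrho+\phi\lesssim sw\|r_S-r_T\|+s^2w^2\lesssim sw^2.$$

Hence $\varrho(sv,y)\lesssim s\,\psi_{0,O(s)}(y)+s^2w^2\,1\{\varrho>0\}$. The last term has expectation $o(s^2)$, because ties have probability zero. Lemma A.2 also gives $\Lambda(sv)\lesssim s^2$, with a constant that is uniform over base dictionaries near $D^*$.

By Lemma A.3, each $\pi_l(Z\cap\{w\le N\})$ is a compact null set. Choose $N$ large, and then a small neighborhood $U$ of $Z\cap\{w\le N\}$. Lemma A.2 makes the limiting contribution of $U\cup\{w>N\}$ to (9) arbitrarily small.

**Contribution away from $Z$.** Near a signal with one optimal pattern, $\varrho(sv,\cdot)=0$ for small $s$. Near any other signal outside $Z$, only two patterns $S,T$ compete, and $\phi=(h_T-h_S)(0,\cdot)$ has non-zero gradient.

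Put $\dot\phi=\langle g_T-g_S,v\rangle$ and $\phi_s=(h_T-h_S)(sv,\cdot)=\phi+s\dot\phi+O(s^2)$. Then $\varrho=|\phi_s|\,1\{\phi\phi_s<0\}$ almost everywhere in this neighborhood. Let $\chi$ be continuous and compactly supported there. The coarea formula with the substitution $\phi=st$ gives

$$s^{-2}\,\mathbb E[\chi\varrho]\to\int_{\phi=0}\frac{\chi q}{\|\nabla_y\phi\|}\int_{\mathbb R}|t+\dot\phi|\,1\{t(t+\dot\phi)<0\}\,dt\,d\mathcal H^{n-1}.$$

The inner integral equals $\dot\phi^2/2$. A partition of unity and an exhaustion of $\mathbb R^n\setminus Z$ by compact sets now prove (9). They also show that $\|B\|\lesssim1$.

**Differentiability of the gradient.** For a large constant $N$, the function $\Lambda(\theta)+N\|\theta\|^2$ is convex, since $\varrho$ is a maximum of functions with Hessians $O(\|y\|^2)$. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge uniformly on compact subsets [14, Theorem 25.7]. Apply this to $s^{-2}\Lambda(sv)+N\|v\|^2$. It gives $\nabla\Lambda(\theta)=B\theta+o(\|\theta\|)$, and hence $\nabla^2F(0)=A-B$.

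**Positivity.** At $y=\tau d_j^*$, the patterns $\emptyset$ and $\{j\}$ cost $\lambda$, and every other pattern costs more. Thus $\Gamma_{\emptyset\{j\}}$ contains an open piece of the hyperplane $\langle y,d_j^*\rangle=\tau$ on which $q>0$. There the integrand in (4) is $\tau\langle y,v_j\rangle^2q(y)$. Its integral is positive unless $v_j=0$, so $B\succ0$. Under part 3 of the assumption, $A\succ B\succ0$, which proves the claim about $K$. □

## Appendix B: Proof of Theorem 3.5

Let $\operatorname{gap}(y)$ be the difference between the two smallest values of $h_S(0,y)$ over patterns. Let $\mathcal F$ consist of the following functions of $y$, for $\|\theta\|\le R$ and $u>0$:

- the entries of $\nabla h_{S(\theta,y)}(\theta,y)$ and of $\nabla^2h_{S^*(y)}(0,y)$;
- the functions $\psi_{\theta,u}$ and $1\{\operatorname{gap}\le u\}$.

These are finitely many semi-algebraic families with a square-integrable envelope $O(w^2)$. Semi-algebraic families are VC-subgraph classes [15, Chapter 5]. For a measurable VC-subgraph class with square-integrable envelope, $\sup_\varphi|\mathbb E_p\varphi-\mathbb E\varphi|$ has expectation $O(p^{-1/2})$ [16, Theorems 2.6.7 and 2.14.1].

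Call a training set *typical* if

$$\mathbb E_pw^4\le L\qquad\text{and}\qquad\sup_{\varphi\in\mathcal F}|\mathbb E_p\varphi-\mathbb E\varphi|\le Lp^{-1/2}.$$

By Markov's inequality, some $L$ independent of $p$ gives this event probability at least $1-\beta$.

Integrating gradients along segments shows that $F_p-F$ is $O(p^{-1/2})$-Lipschitz. Together with (5) and Proposition 3.3, this gives

$$\alpha\|\theta\|^2-O(p^{-1/2}\|\theta\|)\le F_p(\theta)-F_p(0)\le O(\|\theta\|^2+p^{-1/2}\|\theta\|).\tag{10}$$

In particular, $F_p\ge F_p(0)-O(1/p)$ on $\|\theta\|\le R$.

For $\|\theta\|<R$ and any choice of patterns $S_i$ that are optimal at $\theta$, we also have

$$\mathbb E_p\nabla h_{S_i}(\theta,y_i)=\nabla F(\theta)+O(p^{-1/2}).\tag{11}$$

Indeed, the differentiable function $\mathbb E_ph_{S_i}-F$ touches the $O(p^{-1/2})$-Lipschitz function $F_p-F$ from above at $\theta$.

From now on, $p^{-1/2}\le\epsilon\le\epsilon_0$, with $\epsilon_0$ sufficiently small.

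**Lemma B.1.** *Let $(D(\theta),C)$ be ε-accurate, with supports $S_i$, and put $G=\mathbb E_ph_{S_i}(\cdot,y_i)$. Then $\|\theta\|\lesssim\epsilon$, and*

$$\mathbb E_p\|\Pi_{S_i}(\theta)(y_i-D(\theta)c_i)\|^2\lesssim\epsilon^2,\qquad G(0)-F_p(0)\lesssim\epsilon^2,\tag{12}$$

$$\nabla G(\theta)=\mathbb E_p\,g_{S_i}(y_i)+A\theta+o(\epsilon).\tag{13}$$

*Proof:* The bound on $\theta$ follows from (10). A code with support $S$ satisfies $\ell\ge h_S+\frac12\|\Pi_S(y-Dc)\|^2$. Since $G\ge F_p\ge F_p(0)-O(\epsilon^2)$, this gives the first part of (12). It also gives $G(\theta)\le F_p(0)+\epsilon^2$. The Hessian of $G$ is bounded, so

$$G(0)\le2G(\theta)-G(2\theta)+O(\epsilon^2)\le F_p(0)+O(\epsilon^2).$$

The fraction of signals whose pattern $S_i$ differs from $S^*(y_i)$ is at most

$$\mathbb E_p1\{\operatorname{gap}\le\epsilon\}+\frac{G(0)-F_p(0)}{\epsilon}\le\mathbb P(\operatorname{gap}\le\epsilon)+O(\epsilon)=o(1).$$

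Typicality and the Cauchy–Schwarz inequality then give $\nabla^2G(0)=A+o(1)$. The third derivatives of $G$ are bounded, so (13) follows. □

**Lemma B.2.** *If $(D,C)$ is ε-accurate and $H(D',C)\le H(D,C)$, then $(D',C)$ is ε-accurate.*

*Proof:* Let $D''\in\mathcal D$ satisfy $H(D'',C)/p\le F_p(0)+2\epsilon^2$ and $d_j''\ne-d_j$ for all $j$. No column vanishes on the segment from $D$ to $D''$. By convexity, the mean cost of the codes $C$ along this segment is at most $F_p(0)+2\epsilon^2$.

Normalizing the columns gives a continuous path in $\mathcal D$ and does not change $\min_c\ell$. While the path is in $\mathcal N$, (10) gives $\|\theta\|\lesssim\epsilon$. It therefore never reaches the boundary of $\mathcal N$, and $D''\in\mathcal N$. Finally, $D'$ is a limit of such matrices $D''$, so $D'\in\mathcal N$. □

Consequently, all iterates in Theorem 3.5 are $\epsilon$-accurate. By lower semicontinuity, so are their cluster points.

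**Lemma B.3.** *Let $(D(\theta),C)$ be feasible, with $\|\theta\|\le R$ and supports $S_i$. For every $(\zeta_1,\dots,\zeta_p)\in\partial_CH$,*

$$\|\Pi_{S_i}(\theta)(y_i-D(\theta)c_i)\|\lesssim\|\zeta_i\|.$$

*If the point is critical, then $\mathbb E_p\nabla h_{S_i}(\theta,y_i)=0$.*

*Proof:* Drop the index $i$, and restrict $c$ and $\zeta$ to $S$. Put $\bar c=D_S^+y$, so that $\|\bar c\|\le M/2$. Then $\zeta=D_S^\top D_S(c-\bar c)+\nu$, where $\nu$ is normal to the box at $c$. If $M=\infty$, then $\nu=0$. Otherwise,

$$\tfrac M2\|\nu\|_1\le\langle\nu,c-\bar c\rangle\le\langle\zeta,c-\bar c\rangle\le\tfrac{3M}2\|\zeta\|_1.$$

In both cases $\|D_S^\top(y-D_Sc)\|\le4\|\zeta\|_1$, which gives the first claim.

At a critical point, each residual therefore equals $r_{S_i}$. Either this residual is zero, or $|S_i|<n$ and $c_i=c_{S_i}$. Hence $\nabla_DQ=-\sum_ir_{S_i}c_{S_i}^\top$. This matrix is normal to $\mathcal D$, and (8) gives the second claim. □

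The next lemma shows that many short steps cannot carry a residual far.

**Lemma B.4.** *In Theorem 3.5, let $T_i$ be the supports at a critical cluster point, and put $t_i=\|r_{S_i}(0,y_i)-r_{T_i}(0,y_i)\|$. Then $\mathbb E_pt_i^2\lesssim\epsilon^2/\gamma$.*

*Proof:* Write $D^k=D(\theta^k)$, and let $S_i^k$ be the support of $c_i^k$. Put

$$e_i^k=\|\Pi_{S_i^k}(\theta^k)(y_i-D^kc_i^k)\|,\qquad E_i^2=\sum_{k\ge0}\big((e_i^k)^2+\|c_i^{k+1}-c_i^k\|^2\big).$$

By (10), the total decrease of $H/p$ is $O(\epsilon^2)$. Sum (3), using Lemma B.3 for $k\ge1$ and (12) for $k=0$. This gives $\mathbb E_pE_i^2\lesssim\epsilon^2/\gamma$.

Fix $i$ and drop this index. Put $\hat r^k=r_{S^k}(0,y)$. Since $\|\theta^k\|\lesssim\epsilon$,

$$\|\hat r^k-(y-D^kc^k)\|\lesssim E+\epsilon w.$$

We claim that $\|\hat r^{k+1}-\hat r^k\|\lesssim E+\epsilon w$. If both supports have size at least $n$, both vectors vanish. Otherwise one of them, say $S^k$, has size less than $n$. Then $\|c^k\|\le(\|y\|+E)/\sigma$, and

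$$\|D^{k+1}c^{k+1}-D^kc^k\|\le\sqrt m\,\|c^{k+1}-c^k\|+\|D^{k+1}-D^k\|\,\|c^k\|\lesssim E+\epsilon w.$$

The other case is symmetric, so the claim holds.

Choose an iterate whose code is within $\epsilon$ of the code at the cluster point. The same argument applies to this pair, since the projected residual at the cluster point is zero.

We have obtained a finite walk from $r_S(0,y)$ to $r_T(0,y)$ with steps $O(E+\epsilon w)$. It takes values in a set of at most $2^m$ points. After erasing loops it has fewer than $2^m$ steps, however many iterations were made. Thus $t_i\lesssim E_i+\epsilon w_i$. Squaring and averaging completes the proof. □

**Proof of the theorem.** Put $x_i=|h_{S_i}(0,y_i)-h_{T_i}(0,y_i)|$. Both values are at least $f(0,y_i)$. Applying (12) at the start and at the cluster point therefore gives $\mathbb E_px_i\lesssim\epsilon^2$.

For any $u>0$, separating the cases $x_i\le uw_i^2$ and $x_i>uw_i^2$ gives

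$$w_it_i\le\psi_{0,u}(y_i)+t_i\sqrt{x_i/u}.$$

By Lemmas A.1, A.2 and B.4, typicality and the Cauchy–Schwarz inequality,

$$\|\mathbb E_p(g_{T_i}-g_{S_i})\|\lesssim\mathbb E_pw_it_i\lesssim u+p^{-1/2}+\frac{\epsilon^2}{\sqrt{\gamma u}}.$$

With $u=\epsilon^{4/3}\gamma^{-1/3}$, this is $O(\epsilon(\epsilon/\gamma)^{1/3}+p^{-1/2})$. At the cluster point, Lemma B.3 and (13) give

$$A\theta^\infty=-\mathbb E_p\,g_{T_i}(y_i)+o(\epsilon).\tag{14}$$

These two estimates prove (6).

At a warm start, (11) and Proposition 3.3 show that the left side of (13) equals $(A-B)\theta^0+o(\epsilon)+O(p^{-1/2})$. Hence

$$\mathbb E_p\,g_{S_i}(y_i)=-B\theta^0+o(\epsilon)+O(p^{-1/2}).\tag{15}$$

Substituting this into (6) proves the last statement. □

## Appendix C: Proof of Theorem 3.9

The start is $\epsilon$-accurate with $\epsilon$ a constant multiple of $e$. No update increases $H$. By Lemmas B.1 and B.2, every intermediate dictionary is within $O(\epsilon)$ of $D^0$ and of $D^*$. Since $\|D^*\|_2>1$, all weights satisfy $\mu\ge\mu_0$ for a fixed $\mu_0>1$.

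Fix a signal $y$ with initial code $c^0$ and support $S$, so that $|S|\le n$. Comparing $c^0$ with the codes obtained by deleting or inserting one coefficient gives

$$|c_j^0|\ge\tau\quad(j\in S),\qquad|\langle d_j^0,y-D^0c^0\rangle|\le\tau\quad(j\notin S).\tag{16}$$

Consider an auxiliary run for this signal. It uses the actual dictionaries, weights and order of refits, but updates only the coordinates in $S$, with no threshold and no box. Put $V(c)=\|D^0(c-c^0)\|$. For codes supported in $S$, we have $V(c)\ge\sigma\|c-c^0\|$.

Suppose first that a step used $D^0$. The eigenvalues of $(D_S^0)^\top D_S^0/\mu$ lie in $[\sigma^2/b,\,1+O(\epsilon)]$. For small $\epsilon$, a gradient step would multiply $V$ by at most $1-\sigma^2/b$. A refit would not increase $V$, because $\|y-D^0c\|^2=\|y-D^0c^0\|^2+V(c)^2$.

Using the actual dictionary changes each step by $O(\epsilon(\|y\|+V))$. One iteration has one gradient step and at most $m$ refits, so

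$$V^{k+1}\le\big(1-\sigma^2/b+O(\epsilon)\big)V^k+O(\epsilon\|y\|),\qquad V^0=0.$$

Thus $\|c-c^0\|\lesssim\epsilon\|y\|$ at every stage of the auxiliary run.

Now let $\epsilon\|y\|$ be sufficiently small. By (16), the auxiliary entries in $S$ have magnitude at least $\tau-O(\epsilon\|y\|)>\tau/\sqrt{\mu_0}$. They also lie inside the box. A full gradient step would give the entries outside $S$ magnitude at most

$$\frac{\tau+O(\epsilon\|y\|)}{\mu}<\frac{\tau}{\sqrt\mu}.$$

The actual step thresholds at $\tau/\sqrt\mu$. By induction, the actual and auxiliary runs coincide. The support is $S$ throughout the run and at every cluster point.

Only signals with $\|y_i\|>\delta/e$ can therefore have $T_i\ne S_i$. Hence

$$\|\mathbb E_p(g_{T_i}-g_{S_i})\|\lesssim\mathbb E_p[w^2;w>\delta/e]\lesssim e^2\,\mathbb E_pw^4\lesssim e^2.$$

Equations (14) and (15) did not use (3), and they now give the result. □

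## Appendix D: Proof of Theorem 3.11

Choose $R_1$ small and $p$ large, so that all warm starts with $\|\theta^0\|\le R_1$ are $\epsilon_0$-accurate.

**Lower bound.** In Corollary 3.6, let $\eta$ be half the least singular value of $K$, and take $\delta\le R_1$. Put $\delta_1=\eta\delta/2$. If $p^{-1/2}\le\delta\gamma/2$, choose $\|\theta^0\|=\delta\gamma/2$. Then (7) gives $\|\theta^\infty\|\ge\delta_1\gamma-O(p^{-1/2})$. Otherwise $\delta_1\gamma<\eta p^{-1/2}$, and the bound is trivial.

**Descent.** Step (a) lowers $H$ by at least $\|D^{k+1}-D^k\|^2$, so Lemma B.2 keeps the dictionary in $\mathcal N$. By induction, each new code is a least squares code on at most $n$ atoms, and has norm at most $\|y_i\|/\sigma\le M/2$.

An acceptance lowers the cost by at least $\gamma\|c_i^{k+1}-c_i^k\|^2$. A rejection lowers it by at least $\frac{\sigma^2}2\|c_i^{k+1}-c_i^k\|^2$. The subdifferential of $\|\cdot\|_0$ is unrestricted in the zero coordinates, so $0\in\partial_CH(z^{k+1})$. The sequence is therefore an alternating γ-descent sequence.

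**Convergence.** Each acceptance lowers $H\ge0$ by at least $\gamma$, so there are finitely many. After the last one, the supports can only shrink, and they are eventually constant.

Let $\mathcal V$ be the linear space of code matrices that vanish outside these final supports. Along the tail, $H$ differs by a constant from $\tilde H=Q+\delta_{\mathcal D}+\delta_{\mathcal V}$. The descent estimates give (P1) for $\tilde H$. Moreover,

$$\big(\nabla_DQ(z^{k+1})-\nabla_DQ(z^k)-\nu^k(D^{k+1}-D^k),\,0\big)\in\partial\tilde H(z^{k+1}),$$

which gives (P2), since the sequence is bounded.

Consider a bounded sequence satisfying (P1) and (P2) for a proper, lower semicontinuous, semi-algebraic function that is continuous on its domain. Such a sequence converges to a critical point [5, Theorem 2.9]. Our sequence thus converges to a critical point of $\tilde H$. The box is inactive there, so this point is also critical for $H$.

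**Upper bound.** Let $T_i$ be the supports at the limit, and let $S_i$ be optimal patterns at $\theta^\infty$. All late proposals are rejected. Passing to the limit in the rejection inequality, by lower semicontinuity of $\ell$, gives

$$0\le h_{T_i}(\theta^\infty,y_i)-h_{S_i}(\theta^\infty,y_i)\le\gamma\,(1+4\|y_i\|^2/\sigma^2)\le uw_i^2,\qquad u=4\gamma/\sigma^2.$$

By Lemma B.3, $\mathbb E_p\nabla h_{T_i}(\theta^\infty,y_i)=0$. Now (5), (11), Lemmas A.1 and A.2, and typicality give

$$\alpha\|\theta^\infty\|\le\|\nabla F(\theta^\infty)\|\lesssim\mathbb E_p\psi_{\theta^\infty,u}+p^{-1/2}\lesssim\gamma+p^{-1/2}.\qquad\square$$
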